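\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\NB}{\mathrm{NB}}
\newcommand{\BB}{\mathrm{BB}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{On the Asymptotic Normality of Estimating Affine Preferential Attachment from One Snapshot with Unknown Initial Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the affine parameter of a preferential attachment network from one unlabelled, undirected snapshot, when neither the initial degrees nor their distribution are known. We derive a conditional likelihood that is free of the initial degrees, and show that the resulting estimator is asymptotically normal at rate $\sqrt n$ when the initial degrees have a finite mean. We also prove the conjecture of Gao and van der Vaart that this rate cannot be attained from the degrees alone. If positive values of the parameter are allowed, the degrees do not even admit a consistent estimator.
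\end{abstract}

\section{Introduction and Notations}

Preferential attachment (PA) explains the heavy-tailed degrees of many networks by a rule of growth: newcomers favour vertices that are already well connected \cite{BA}. In the model with random initial degrees \cite{DEHH}, the vertex that arrives at time $t$ brings $m_t$ edges, and each of them goes to an existing vertex with probability proportional to its degree plus $\delta$. The $m_t$ have a law $r=(r_k)$ with mean $\mu$. The power law produced by the attachment rule has exponent $3+\delta/\mu$. Thus $\delta$ is the parameter of interest and $r$ is a nuisance.

The main theorem of Gao and van der Vaart \cite[Theorem 2]{GV} states that the maximum likelihood estimator (MLE) satisfies $\sqrt n(\hat\delta_n-\delta_0)\rightsquigarrow N(0,\nu_0^{-1})$ if the $m_t$ are i.i.d.\ with finite variance. To compute the MLE one must know $m_1,\dots,m_n$ in their order of arrival. Their quasi-likelihood estimator \cite[Theorem 3]{GV} avoids this history, but needs $r$ instead. They leave the case of a general unknown $r$ open, and conjecture that the degrees at time $n$ then do not allow estimation at rate $\sqrt n$.

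Later work on estimation from a snapshot concerns models without this nuisance parameter. The paper \cite{WWDR} treats a directed model that adds one edge at a time, and \cite{GVCH,GV2} treat trees with general attachment functions. For random initial degrees, the local limit of the graph is found in \cite{GHHR} under a moment of order greater than one. For fixed initial degrees, \cite{HW} uses the neighbours of hubs to tell PA from other models with the same degree tail. We know of no result that gives a rate of estimation for $\delta$ from a snapshot when $r$ is unknown.

In this paper we remove the history, the knowledge of $r$ and the second moment at the same time. We observe only the graph at time $n$, with no labels on the vertices and no directions on the edges. From it we construct a conditional MLE $\check\delta_n$ and prove that
\[
\sqrt n(\check\delta_n-\delta_0)\rightsquigarrow N(0,\kappa_0^{-1}),
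\]
where $\kappa_0>0$ is given by an explicit series and can be estimated from the snapshot (Theorem~\ref{thm:main}). The initial degrees need only a finite mean, and they may be dependent. The parameter is not confined to a compact set.

The construction peels a forest off the graph, starting from the vertices of minimal degree. Given everything else, the trees of this forest are independent PA trees whose laws do not involve $(m_t)$. Peeling has been used to recover arrival orders when the initial degree is fixed \cite{LMS,SMGS}, and the elimination of nuisance parameters by conditioning is classical \cite{And}. The new point is that a suitable peeling gives an exact conditional likelihood. We do not claim that $\check\delta_n$ is efficient. Its variance can be much larger than that of the MLE based on the history, and it is randomized if the minimal initial degree exceeds one.

We also show that the edges are indispensable. Theorem~\ref{thm:conj} proves the conjecture of \cite{GV}, for every interval of values of $\delta$. For $\delta>0$ much more is true. For a dense set of laws $r$ the degree counts are contiguous to those of an i.i.d.\ sample (Theorem~\ref{thm:contig}), and as a consequence no estimator based on them is consistent throughout the model.

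Section~\ref{sec:construct} constructs the estimator. Section~\ref{sec:cons} proves its consistency and Section~\ref{sec:AN} its asymptotic normality. Section~\ref{sec:deg} proves the conjecture and Section~\ref{sec:contig} the contiguity.

We write $\theta=2+\delta/\mu$, $a^{(i)}=\Gamma(a+i)/\Gamma(a)$ and $a_{>k}=\sum_{j>k}a_j$. For mass functions $f,g$ we put $\chi^2(f,g)=\sum(f-g)^2/g$. The letter $C$ denotes a constant that does not depend on $n$ and may change from line to line.

\section{Construction of the Conditional MLE}\label{sec:construct}

The model is that of \cite{GV}. The network $\PA_1$ has vertices $v_0,v_1$ joined by $m_1$ edges. Put $m_0=m_1$ and $M_t=m_1+\dots+m_t$. Call $k+\delta$ the \emph{preference} of a vertex of current degree $k$. For $t\ge2$ the vertex $v_t$ \emph{sends} $m_t$ edges, one after another. The $i$th is \emph{received} by one of $v_0,\dots,v_{t-1}$, chosen with probability equal to its preference divided by
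\[
S_{t,i-1}=t\delta+2M_{t-1}+i-1 .
\]
Let $d_v$ be the degree of $v$ in $\PA_n$, and $N_k(n)$ the number of vertices of degree $k$. The \emph{history} is the list of all choices. Given $(m_t)$, its probability is
\begin{equation}\label{eq:hist}
\prod_{t=0}^n\frac{\Gamma(d_{v_t}+\delta)}{\Gamma(m_t+\delta)}\ \prod_{t=2}^n\prod_{i=1}^{m_t}\frac1{S_{t,i-1}}\ \propto\ \prod_v\Gamma(d_v+\delta).
\end{equation}

In Sections~\ref{sec:construct}--\ref{sec:AN} the sequence $(m_t)$ is fixed and unknown. We assume that, for some integer $m\ge1$ and some probability distribution $r$ with $r_m>0$,
\begin{equation}\label{A}\tag{A}
m_t\ge m\ \text{ for all }t,\qquad \frac1n\sum_{t\le n}1_{\{m_t=k\}}\to r_k,\qquad \frac{M_n}n\to\mu=\sum_kkr_k\in(1,\infty).
\end{equation}
The parameter $\delta$ ranges over $(-m,\infty)$, so that $\theta>1$. Condition \eqref{A} holds almost surely for every i.i.d.\ or stationary ergodic sequence with finite mean, except $m_t\equiv1$. In that case the graph is a tree, and the MLE of \cite{GV} is already a function of the snapshot.

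If $t\ge2$ and $m_t=m$, call the last edge sent by $v_t$ \emph{marked}. Define a set $F$ by going through $t=n,n-1,\dots,2$:
\begin{quote}
$v_t\in F$ if $m_t=m$ and every edge received by $v_t$ is the marked edge of a vertex in $F$.
\end{quote}
The marked edges of the vertices in $F$ form a \emph{forest}, in which the receiver of an edge is the parent of the sender. The roots are the vertices outside $F$. Let $s_v$ be the number of descendants of $v$ in the forest, not counting $v$, and let $c_v$ be $d_v$ minus the number of children of $v$. Always $c_v\ge m$, and for $t\ge2$ we have $c_{v_t}=m$ exactly when $v_t\in F$. Put
\[
\Omega_n=\{F\ne\emptyset,\ c_{v_0}>m,\ c_{v_1}>m\}.
\]

The following \emph{peeling} procedure uses only the unlabelled, undirected graph. Let $\hat m$ be its minimal degree. Call a vertex eligible if it has not yet claimed an edge and is incident to exactly $\hat m$ unclaimed edges. While there is an eligible vertex, pick one at random and let it claim one of these $\hat m$ edges, chosen uniformly. The other endpoint becomes its parent. For $\hat m=1$ this is the repeated removal of leaves.

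\begin{lemma}\label{lem:peel}
The peeling can be coupled with the history so that on $\Omega_n$ it returns the forest and $\hat m=m$.
\end{lemma}

\begin{proof}
By \eqref{eq:hist}, given the labelled graph, the orders in which the vertices sent their edges are independent and uniform. We may therefore realize the random choices as follows. If the unclaimed edges at the vertex picked are exactly the edges it sent, it claims the last of them. Otherwise it uses independent randomness.

On $\Omega_n$ the youngest vertex of $F$ has degree $m$, so $\hat m=m$. Suppose that so far only forest edges have been claimed, each by its sender. A vertex $v$ that has not claimed an edge has at least $c_v$ unclaimed edges. Hence it is eligible if and only if $v\in F$ and all its children have made their claims, and it then claims its marked edge. The procedure cannot stop early, as the youngest remaining vertex of $F$ is eligible.
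\end{proof}

The \emph{skeleton} of the history consists of $F$, the root of each vertex of $F$, and the receivers of all edges outside the forest. It determines $\Omega_n$ and the pair $(c_u,s_u)$ of each root $u$.

A \emph{$(c,s)$-tree} is grown as follows. Start with one vertex, regarded as having degree $c$. In each of $s$ steps choose a vertex with probability proportional to its preference, raise its degree by one, and give it a child of degree $m$. Just before step $j$ there are $j$ vertices, with average degree
\[
a_j(c)=m+1+(c-m-1)/j .
\]

\begin{proposition}\label{prop:cond}
Given the skeleton, the trees of the forest are independent, and the tree with root $u$, with its vertices listed by age, is a $(c_u,s_u)$-tree.
\end{proposition}

\begin{proof}
In a history, redirect the marked edge of each $v\in F$ to an arbitrary older vertex of the same tree. This preserves the skeleton. Indeed, a vertex $v_t$ lies outside $F$ because $t\le1$, or $m_t>m$, or it receives an edge outside the forest. Such edges are not moved, and vertices of $F$ still receive only marked edges from $F$. So $F$ is unchanged, by backward induction on $t$. The roots are unchanged because each is the oldest vertex of its tree.

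Conversely, every history with the same skeleton arises in this way. These histories thus form a product set with one factor for each tree, and the weight \eqref{eq:hist} factorizes accordingly. Finally, the growth of a $(c_u,s_u)$-tree gives an outcome the probability
\begin{equation}\label{eq:treelik}
\prod_{v}\frac{\Gamma(d_v+\delta)}{\Gamma(c_v+\delta)}\ \prod_{j=1}^{s_u}\frac1{j\,(a_j(c_u)+\delta)},
\end{equation}
where $v$ runs over the tree. This is proportional to the same weight.
\end{proof}

The conditional likelihood is the product of \eqref{eq:treelik} over the roots. Its logarithmic derivative is
\begin{equation}\label{eq:score}
\Psi_n(\delta)=\sum_v\sum_{k=c_v}^{d_v-1}\frac1{k+\delta}-\sum_{u\notin F}\sum_{j=1}^{s_u}\frac1{a_j(c_u)+\delta}.
\end{equation}
Neither the ages nor the sequence $(m_t)$ appear in it. The \emph{conditional MLE} is
\[
\check\delta_n=\inf\{\delta>-m:\ \Psi_n(\delta)\le0\},
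\]
computed from $\hat m$ and the output of the peeling. We set $\check\delta_n=0$ if this is undefined or infinite.

\section{Consistency}\label{sec:cons}

We first find the limiting frequencies of the pairs $(c_v,s_v)$. The answer is a branching process seen at an exponential time, as for PA trees in \cite{RTV}. We give a direct proof, since \eqref{A} is weaker than the assumptions of \cite{GHHR}.

Let $\rho=r_m/\mu\in(0,1)$, the limiting fraction of marked edges. The \emph{limit process} starts from one vertex whose degree has law $r$. In continuous time each vertex receives edges at a rate equal to its preference. Each edge is marked with probability $\rho$, independently. A marked edge brings a new vertex of degree $m$, and an unmarked edge brings none. The rates grow at most linearly, so there is no explosion. Stop at an independent exponential time with rate $\theta$. Put a new vertex in $F$ if neither it nor any of its descendants has received an unmarked edge, and define $c,s,d$ for the initial vertex as before.

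Let $\pi$ be the law of $(c,s)$ and $p$ the law of $d$. The degree of the initial vertex is a birth process with rates $k+\delta$, and its expected preference at time $a$ is $(\mu+\delta)e^a$. Hence $p$ is the limiting degree distribution of \cite{DEHH}: with $p_0=0$,
\begin{equation}\label{eq:p}
\theta(p_k-r_k)=(k-1+\delta)p_{k-1}-(k+\delta)p_k,\qquad \sum_kkp_k=2\mu .
\end{equation}

\begin{lemma}\label{lem:lln}
Almost surely, the empirical distributions of $(c_v,s_v)$ and of $d_v$ in $\PA_n$ converge in total variation to $\pi$ and $p$. Moreover $\P(\Omega_n)\to1$.
\end{lemma}

\begin{proof}
We use an elementary fact. Let $x_i=(1-w_i/i)x_{i-1}+b_i$, where $w_i\to w>0$ and $i^{-1}\sum_{j\le i}b_j\to b$. Then $x_i/i\to b/(1+w)$. Indeed, $y_i=x_i-\sum_{j\le i}b_j+ibw/(1+w)$ satisfies $y_i=(1-w_i/i)y_{i-1}+o(1)$, so $y_i=o(i)$.

Number the edges sent by $v_2,v_3,\dots$ consecutively, and count a vertex from the moment its last edge is placed. By \eqref{A} we have $m_t=o(t)$, so the total preference $S_i$ seen by edge $i$ satisfies $S_i/i\to\theta$. The \emph{cluster} of $v$ consists of $v$ and its descendants along marked edges. The \emph{record} of $v$ gives its initial degree and then lists, in order, the edges received by the cluster, each with its type (marked or not) and the rank by age of its receiver in the cluster. A record $\tau$ determines $(c_v,s_v,d_v)$ and the total preference $w(\tau)$ of the cluster.

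Let $X_\tau(i)$ be the number of vertices with record $\tau$ after $i$ edges. A vertex lies in at most $j$ clusters of size at most $j$, so $X_\tau$ has bounded increments. Therefore
\[
X_\tau(i)=\bigl(1-w(\tau)/S_i\bigr)X_\tau(i-1)+b_i,
\]
where $b_i$ is a bounded martingale difference plus an inflow. If $\tau=(l)$ lists no edges, the inflow is the indicator that edge $i$ completes a vertex of initial degree $l$. Its averages tend to $r_l/\mu$. Otherwise $\tau$ arises from a shorter record $\tau'$ when a specified vertex, of preference $w'$, receives an edge of a specified type. The inflow is $w'X_{\tau'}(i-1)/S_i$ if edge $i$ has this type, and zero if not. The types are deterministic, and this one has density $\rho'\in\{\rho,1-\rho\}$.

Averages of bounded martingale differences vanish almost surely. By induction on the length of $\tau$, the proportion of vertices with record $\tau$ tends to $f_\tau$, where
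\[
f_{(l)}=\frac{\theta r_l}{\theta+l+\delta},\qquad f_\tau=\frac{\rho'w'f_{\tau'}}{\theta+w(\tau)} .
\]
By competition of exponential clocks, the law of the record in the limit process obeys the same recursion. Scheff\'e's lemma gives the first assertion.

In particular $|F|/n\to\sum_s\pi(m,s)>0$. Edge $i$ goes to $v_0$ with conditional probability at least $(m+\delta)/S_i$, and these numbers have an infinite sum over the unmarked edges. So $v_0$, and likewise $v_1$, eventually receives an unmarked edge.
\end{proof}

The next lemma computes $\pi$ and shows that large trees carry a negligible part of $F$.

\begin{lemma}\label{lem:pi}
Let $\lambda=m+1+\delta$ and $h_a(z)=\bigl(1-\rho z(1-e^{-\lambda a})\bigr)^{1/\lambda}$. For $x,z\in[0,1]$,
\begin{equation}\label{eq:gf}
\sum_{c,s}\pi(c,s)x^cz^s=\sum_lr_lx^l\int_0^\infty\frac{\theta e^{-\theta a}\,da}{\bigl[x+e^a(h_a(z)-xh_a(1))\bigr]^{l+\delta}} .
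\end{equation}
Furthermore, almost surely,
\begin{equation}\label{eq:ui}
\lim_{K\to\infty}\limsup_{n\to\infty}\frac1n\sum_{u:\,c_u>m}s_u1_{\{c_u+s_u>K\}}=0 .
\end{equation}
\end{lemma}

\begin{proof}
Consider a new vertex of the limit process at age $a$. Let $\phi_a(z)$ be the expectation of $z^{1+s}$ on the event that it lies in $F$. After $j$ edges, all marked, its cluster has preference $m+\delta+j\lambda$. A birth process with these rates has a negative binomial law, which gives
\[
\phi_a(z)=z\bigl(e^ah_a(z)\bigr)^{-(m+\delta)},\qquad \partial_ah_a(z)=-\rho e^{-a}\phi_a(z).
\]
An initial vertex of degree $l$ receives edges at the points of a Poisson process with intensity $\gamma e^b\,db$, where $\gamma$ is Gamma$(l+\delta,1)$. This is the usual mixed Poisson form of a linear birth process. At time $a$, an edge that arrived at time $b$ contributes to $x^{c-l}z^s$ the expected factor $\rho\phi_{a-b}(z)+x(1-\rho\phi_{a-b}(1))$. Now
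\[
\int_0^ae^b\bigl[\rho\phi_{a-b}(z)+x(1-\rho\phi_{a-b}(1))-1\bigr]db=1-x-e^a\bigl(h_a(z)-xh_a(1)\bigr).
\]
Since $\E e^{\gamma y}=(1-y)^{-(l+\delta)}$ for $y<1$, we obtain \eqref{eq:gf}.

Put $H(z)=(\mu+\delta)\theta\int_0^\infty e^{-(\theta-1)a}h_a(z)\,da$. By \eqref{eq:gf}, $\sum_{c,s}s\pi(c,s)=-H'(1)$, which is finite because $\rho<1$. Integration by parts and $\mu(\theta-1)=\mu+\delta$ give
\[
\sum_s\pi(m,s)z^{s+1}=r_m\theta\int_0^\infty e^{-\theta a}\phi_a(z)\,da=\mu\theta-H(z).
\]
Thus also $\sum_s(s+1)\pi(m,s)=-H'(1)$, and so $\sum_{c>m}\sum_ss\pi(c,s)=\sum_s\pi(m,s)$. In the network, $\sum_{c_u>m}s_u\le|F|$. By Lemma~\ref{lem:lln} the upper limit in \eqref{eq:ui} is therefore at most $\sum_{c>m,\,c+s>K}s\pi(c,s)$, which tends to zero.
\end{proof}

Let $\delta_0$ be the true parameter, and let $\pi$ refer to it. On $\Omega_n$, condition on the skeleton and grow the trees one after another, as in Proposition~\ref{prop:cond}. This takes at most $n$ steps, indexed by $\ell$. Off $\Omega_n$ take no steps. Suppose that step $\ell$ chooses among vertices of degrees $x_1,\dots,x_j$, with average $a_\ell\ge m+1$, and that the chosen vertex has degree $k_\ell$. Put
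\[
Y_\ell(\delta)=\frac1{k_\ell+\delta}-\frac1{a_\ell+\delta},\qquad
G_\ell(\delta)=\frac1{a_\ell+\delta_0}\Bigl[\frac1j\sum_{i=1}^j\frac1{x_i+\delta}-\frac1{a_\ell+\delta}\Bigr].
\]
Then $\Psi_n=\sum_\ell Y_\ell$ on $\Omega_n$, and $G_\ell\ge0$ by Jensen's inequality. Vertex $i$ is chosen with probability $(x_i+\delta_0)/(j(a_\ell+\delta_0))$. With $\E_\ell$ the expectation given the skeleton and the earlier steps, this yields
\begin{equation}\label{eq:mom}
\E_\ell Y_\ell(\delta)=(\delta_0-\delta)G_\ell(\delta),\qquad
\E_\ell Y_\ell(\delta_0)^2=-\E_\ell Y_\ell'(\delta_0)=G_\ell(\delta_0).
\end{equation}
Let $g_{c,s}(\delta)$ be the expected sum of the $G_\ell(\delta)$ over the steps of a $(c,s)$-tree, and define
\[
\kappa(\delta)=\sum_{c>m}\sum_s\pi(c,s)\,g_{c,s}(\delta),\qquad \kappa_0=\kappa(\delta_0).
\]
By \eqref{eq:mom}, $g_{c,s}(\delta_0)$ is the Fisher information in a $(c,s)$-tree. The series converges, since $g_{c,s}(\delta)\le s/((m+\delta)(m+\delta_0))$. Keeping one term gives
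\begin{equation}\label{eq:pos}
(m+\delta)\kappa(\delta)\ge\frac{\pi(m+1,2)}{(m+1+\delta_0)(m+1+\delta)(m+2+\delta)} .
\end{equation}
Here $\pi(m+1,2)>0$, as an initial vertex of degree $m$ may receive one unmarked and two marked edges.

\begin{lemma}\label{lem:unif}
For all $\delta,b>-m$, in probability, $n^{-1}\sum_\ell G_\ell(\delta)\to\kappa(\delta)$ and
\[
\sup_{-m<\delta\le b}(m+\delta)\bigl|n^{-1}\Psi_n(\delta)-(\delta_0-\delta)\kappa(\delta)\bigr|\to0 .
\]
\end{lemma}

\begin{proof}
Given the skeleton, the trees contribute independently to $\sum_\ell G_\ell(\delta)$. The tree at $u$ contributes at most $Cs_u$, with mean $g_{c_u,s_u}(\delta)$. Apply Chebyshev's inequality and Lemma~\ref{lem:lln} to the trees with $c_u+s_u\le K$, and \eqref{eq:ui} to the others. This proves the first assertion.

The $Y_\ell(\delta)$ are bounded, so \eqref{eq:mom} gives $n^{-1}\Psi_n(\delta)\to(\delta_0-\delta)\kappa(\delta)$ for each $\delta$. If $k=m$ or $k\ge m+1$, the derivative of $(m+\delta)/(k+\delta)$ lies in $[0,1]$ for all $\delta>-m$. Hence $(m+\delta)\Psi_n(\delta)/n$ is $1$-Lipschitz on $\Omega_n$, and its convergence is uniform on bounded sets.
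\end{proof}

\begin{theorem}\label{thm:cons}
Under \eqref{A}, for every $\delta_0>-m$, we have $\check\delta_n\to\delta_0$ in probability, and $\Psi_n(\check\delta_n)=0$ with probability tending to one.
\end{theorem}

\begin{proof}
Fix a small $\varepsilon>0$. By Lemma~\ref{lem:unif} and \eqref{eq:pos}, with probability tending to one $\Psi_n$ is positive on $(-m,\delta_0-\varepsilon]$ and negative at $\delta_0+\varepsilon$. By Lemmas~\ref{lem:peel} and~\ref{lem:lln}, the peeling recovers $\Psi_n$ with probability tending to one.
\end{proof}

\section{Asymptotic Normality}\label{sec:AN}

As in \cite{GV} we use the martingale central limit theorem \cite[Corollary 3.1]{HH}, in the following form. If each row of a uniformly bounded triangular array is a martingale difference sequence, and the conditional variances in row $n$ sum to $n(v+o_P(1))$ for a constant $v$, then the row sums divided by $\sqrt n$ converge in law to $N(0,v)$.

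\begin{lemma}\label{lem:clt}
We have $n^{-1/2}\Psi_n(\delta_0)\rightsquigarrow N(0,\kappa_0)$. If $\delta_n\to\delta_0$ in probability, then $n^{-1}\Psi_n'(\delta_n)\to-\kappa_0$ in probability.
\end{lemma}

\begin{proof}
Pad the sequence $Y_\ell(\delta_0)$ with zeros to length $n$. By \eqref{eq:mom} and Lemma~\ref{lem:unif} it satisfies the conditions above with $v=\kappa_0$. The variables $Y_\ell'(\delta_0)+G_\ell(\delta_0)$ are also bounded martingale differences, so $n^{-1}\Psi_n'(\delta_0)\to-\kappa_0$. Finally $|\Psi_n''|\le Cn$ in a neighbourhood of $\delta_0$.
\end{proof}

We come to the main theorem.

\begin{theorem}\label{thm:main}
Suppose that \eqref{A} holds and $\delta_0>-m$. The conditional MLE, computed from the unlabelled, undirected graph $\PA_n$ without knowledge of $(m_t)$, $r$ or $m$, satisfies
\[
\sqrt n(\check\delta_n-\delta_0)\rightsquigarrow N(0,\kappa_0^{-1}),\qquad -n^{-1}\Psi_n'(\check\delta_n)\xrightarrow{P}\kappa_0>0 .
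\]
In particular this holds if $(m_t)$ is i.i.d., or stationary and ergodic, with mean in $(1,\infty)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:cons} and the mean value theorem, with probability tending to one $\Psi_n(\delta_0)=-\Psi_n'(\delta_n)(\check\delta_n-\delta_0)$ for some $\delta_n$ between $\delta_0$ and $\check\delta_n$. Now apply Lemma~\ref{lem:clt} and \eqref{eq:pos}. The limit depends on $(m_t)$ only through $r$, so the last statement follows by conditioning on $(m_t)$ and dominated convergence.
\end{proof}

Thus $\check\delta_n\pm z_{\alpha/2}\,(-\Psi_n'(\check\delta_n))^{-1/2}$, with $z_{\alpha/2}$ the upper normal quantile, is an asymptotic confidence interval of level $1-\alpha$. The rate $\sqrt n$ is the best possible, since it is optimal even when the history is observed \cite[Section 5]{GV}.

\section{The Case of Observing Only the Degrees}\label{sec:deg}

From now on the $m_t$ are i.i.d.\ and only $N(n)=(N_k(n))_{k\ge1}$ is observed. As in \cite{GV}, let $\delta$ range over a nondegenerate compact interval in $(-1,\infty)$, and $r$ over the laws on $\{1,2,\dots\}$ with finite second moment. The resulting set $\Theta$ is complete for the metric $|\delta-\delta'|+\sum_kk^2|r_k-r_k'|$. Put
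\[
q_k=\frac{(k+\delta)p_k}{2\mu+\delta},\qquad \psi_k=\frac1{k+\delta}-\frac1{2\mu+\delta}.
\]
By \eqref{eq:p}, $q$ is a probability distribution and $\sum_kq_k\psi_k=0$.

We show that a change of $\delta$ can be masked almost completely by a change of $r$. Fix $(\delta,r)$ with all $r_k>0$, and a finitely supported sequence $(b_k)_{k\ge1}$ with sum zero. Put $b_0=0$ and $\dot r_k=b_k-b_{k-1}$. Then
\begin{equation}\label{eq:null}
\sum_k\dot r_k=0,\qquad\sum_kk\dot r_k=0,\qquad b_k+\dot r_{>k}=0 .
\end{equation}
So for small $|s|$ the sequence $r+s\dot r$ is a law with mean $\mu$.

First consider an idealized block of $B$ arrivals. Draw $B$ values independently from $r$, with sum $M$, and then $M$ values independently from $q$. Let $R_k$ and $A_k$ count the value $k$ in the two samples, and put $T=(A_k+R_{>k})_{k\ge1}$.

\begin{lemma}\label{lem:block}
The variable $Z_b=\sum_k\dot r_kR_k/r_k+\sum_kb_kA_k/(\mu q_k)$ satisfies $\E\bigl[\E(Z_b\mid T)^2\bigr]=o(B)$ as $B\to\infty$.
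\end{lemma}

\begin{proof}
By linearity we may assume that $b$ has integer entries. Write $X=(R,A)$, $\lambda=\E X=(Br,B\mu q)$ and $v=(\dot r,b)$. Since $\sum_kT_k=2M-B$, the vector $T$ determines $M$. Given $T$, the probability that $X=x$ is proportional to $\prod_i\lambda_i^{x_i}/x_i!$ on the nonnegative integer solutions of
\[
\sum_kR_k=B,\qquad\sum_kkR_k=\sum_kA_k=M,\qquad A_k+R_{>k}=T_k .
\]
By \eqref{eq:null}, the map $x\mapsto x-v$ is a bijection from the solutions with $x\ge v^+$ onto those with $x\ge v^-$. Hence
\[
\E[f_{v^+}(X)\mid T]=\E[f_{v^-}(X)\mid T],\qquad\text{where }f_w(X)=\prod_i\prod_{j=0}^{w_i-1}\frac{X_i-j}{\lambda_i}.
\]
Only finitely many coordinates occur here. For each of them $\E(X_i/\lambda_i-1)^2=O(1/B)$, and $X_i/\lambda_i$ is bounded on the $T$-measurable event $\{M\le2\mu B\}$. On this event, expanding the products and using $\sum_iv_i=0$, we find that $f_{v^+}(X)-f_{v^-}(X)$ equals $Z_b/B$ up to an error of $L_1$-norm $O(1/B)$. The event has probability tending to one, so $\E(Z_b\mid T)=O_P(1)$.

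As $Z_b$ is a sum of $B$ centred i.i.d.\ variables with finite variance, the variables $Z_b^2/B$ are uniformly integrable. So are the $\E(Z_b\mid T)^2/B$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:info}
Let $\mathcal I_n$ be the Fisher information in $N(n)$, at $s=0$, of the submodel $s\mapsto(\delta+s,r+s\dot r)$. Then $\mathcal I_n\le Cn$, and
\[
\limsup_{n\to\infty}\frac{\mathcal I_n}n\le\mathcal J:=\mu\sum_kq_k\Bigl(\psi_k-\frac{b_k}{\mu q_k}\Bigr)^2 .
\]
\end{lemma}

\begin{proof}
Let $D_{t,i}$ be the degree of the vertex chosen by the $i$th edge of $v_t$, just before the choice. The score of the initial degrees and the history is the sum of the martingale differences
\[
\eta_t=\frac{\dot r_{m_t}}{r_{m_t}}+\sum_{i=1}^{m_t}\Bigl(\frac1{D_{t,i}+\delta}-\frac t{S_{t,i-1}}\Bigr),\qquad|\eta_t|\le Cm_t,
\]
where the inner sum is absent for $t=1$. Each value of $N(n)$ arises from finitely many histories, so $N(n)$ has score $\E(\sum_t\eta_t\mid N(n))$. This gives $\mathcal I_n\le Cn$.

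Fix $B$ and reveal also $N(B),N(2B),\dots$ up to time $n$, which can only increase the information. Let $\omega_j$ be the collection of the $m_t$ and $D_{t,i}$ with $jB<t\le(j+1)B$, and let $Z^{(j)}$ be the sum of the corresponding $\eta_t$. The law of $\omega_j$ given the past depends only on $N(jB)$, and both $Z^{(j)}$ and $N((j+1)B)$ are functions of $(N(jB),\omega_j)$. Therefore the conditional expectation of $Z^{(j)}$ given all revealed counts is
\[
\bar Z^{(j)}=\E\bigl(Z^{(j)}\mid N(jB),N((j+1)B)\bigr).
\]
These variables are martingale differences, so $\mathcal I_n\le\sum_{1\le j<n/B}\E(\bar Z^{(j)})^2+CB$.

Let $R_k$ and $A_k$ count the value $k$ among the $m_t$ and the $D_{t,i}$ of the block. The increment of $N_{>k}$ over the block is $T_k=A_k+R_{>k}$, as in \cite[Lemma 1]{GV}. So, given $N(jB)$, conditioning on $N((j+1)B)$ is conditioning on $T$. Fix a value of $\omega_j$ and let $j\to\infty$. By Lemma~\ref{lem:lln}, almost surely its conditional probability tends to its probability in the idealized block, and $Z^{(j)}$ tends to
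\[
Z=\sum_k\dot r_kR_k/r_k+\sum_k\psi_kA_k .
\]
Each value of $T$ arises from finitely many values of $\omega_j$. Also $|\bar Z^{(j)}|\le CM$, where the number $M$ of edges in the block is square integrable with a law independent of $j$ and $N(jB)$. Generalized dominated convergence gives $\E(\bar Z^{(j)})^2\to\E[\E(Z\mid T)^2]$. Since $\E(Z-Z_b)^2=B\mathcal J$, Lemma~\ref{lem:block} bounds this limit by $B\mathcal J+o(B)$. Let $B\to\infty$.
\end{proof}

The next theorem proves the conjecture of \cite{GV}, both for locally uniform and for pointwise rates.

\begin{theorem}\label{thm:conj}
Let $\tilde\delta_n$ be any estimators based on $N(n)$, possibly randomized. For every nonempty open set $O\subset\Theta$ and every $L>0$,
\[
\liminf_{n\to\infty}\ \sup_{(\delta,r)\in O}\P_{\delta,r}\bigl(\sqrt n\,|\tilde\delta_n-\delta|>L\bigr)\ge\tfrac12 .
\]
Moreover, the set of $(\delta,r)$ under which $\sqrt n(\tilde\delta_n-\delta)$ is tight is meagre in $\Theta$. In particular its complement is dense.
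\end{theorem}

\begin{proof}
Choose $(\delta,r)\in O$ with $\delta$ interior and all $r_k>0$, and let $\varepsilon>0$. Take $b_k=\mu q_k\psi_k$ for $2\le k\le K$ and $b_k=0$ for $k>K$, and choose $b_1$ to make the sum zero. Since $\sum_kq_k\psi_k=0$, we have $\mathcal J<\varepsilon^2$ for large $K$.

Keep $b$ fixed, and write $\mathcal I_n(s)$ and $\mathcal J(s)$ for the quantities of Lemma~\ref{lem:info} at $(\delta+s,r+s\dot r)$. By \eqref{eq:p} and Scheff\'e's lemma, $\mathcal J(s)$ is continuous. So there is an interval $[0,s_0]$ on which the submodel stays in $O$, $\mathcal J(s)\le\varepsilon^2$, and $\mathcal I_n(s)\le Cn$ with one constant $C$. Fatou's lemma gives
\[
\limsup_{n\to\infty}\int_0^{s_0}\sqrt{\mathcal I_n(s)/n}\,ds\le\varepsilon s_0 .
\]
The total variation distance between the laws of $N(n)$ at $s<s'$ is at most $\frac12\int_s^{s'}\sqrt{\mathcal I_n}$. Cut $[0,s_0]$ into intervals of length $3L/\sqrt n$. For large $n$, the laws at the endpoints of one of them are at distance at most $2L\varepsilon$. An estimate cannot lie within $L/\sqrt n$ of both values of $\delta$, so one of the two error probabilities is at least $\frac12-L\varepsilon$. Let $\varepsilon\to0$.

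For an integer $L$, let $\Theta_L$ be the set where $\P_{\delta,r}(\sqrt n|\tilde\delta_n-\delta|\le L)\ge2/3$ for all $n\ge L$. The law of $N(n)$ is continuous in total variation on $\Theta$, so these probabilities are upper semicontinuous and $\Theta_L$ is closed. By the first part it has empty interior. Every point of tightness lies in some $\Theta_L$, and Baire's theorem finishes the proof.
\end{proof}

\section{Contiguity to an Independent Sample}\label{sec:contig}

In this section we assume that
\begin{equation}\label{B}\tag{B}
r_k\asymp k^{-1-\alpha}\quad\text{for all }k\ge1,\qquad\text{with }2<\alpha<\theta .
\end{equation}
This forces $\delta>0$. Such pairs are dense in the part of $\Theta$ where $\delta>0$: truncate $r$ and mix in a little of a power law. Let $Q_n$ be the law of the counts of an i.i.d.\ sample of size $n+1$ from $p$. We shall prove that the law of $N(n)$ is contiguous to $Q_n$. The young vertices are close to independent, and under \eqref{B} the old ones are hidden among young vertices that were born with a large degree.

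Let $\NB_{a,y}(i)=a^{(i)}y^a(1-y)^i/i!$. For $u\in(0,1)$ put
\[
K_u(l,i)=r_l\,\NB_{l+\delta,\,u^{1/\theta}}(i),
\]
and let $\bar K_u$ be the law of $l+i$ under $K_u$. For $u=e^{-\theta a}$ this is the law of the degree of the initial vertex at time $a$ in the limit process, so $p=\int_0^1\bar K_u\,du$. Let $U_0<\dots<U_n$ be the order statistics of $n+1$ independent uniform variables, independent of the network. Then conditionally independent draws from $\bar K_{U_0},\dots,\bar K_{U_n}$ have counts with law $Q_n$.

\begin{lemma}\label{lem:tail}
We have $p_k\asymp k^{-1-\alpha}$ and $\bar K_u\le Cu^{-\alpha/\theta}p$.
\end{lemma}

\begin{proof}
The sequence $w_k=\Gamma(k+\delta)/\Gamma(k+\delta+1+\alpha)\asymp k^{-1-\alpha}$ satisfies $(k-1+\delta)w_{k-1}=(k+\delta+\alpha)w_k$ for $k\ge2$. So $Ce^{\alpha a}w_k$ is a supersolution of the forward equations $f_k'=(k-1+\delta)f_{k-1}-(k+\delta)f_k$, with $f_0=0$ and $f(0)=r$. This gives $\bar K_u\le Cu^{-\alpha/\theta}w$, and $p\le Cw$ by integration. If $c>0$ is so small that $r\ge cw$ and $p_1\ge cw_1$, then $p\ge cw$ by \eqref{eq:p} and induction.
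\end{proof}

\subsection{Two comparison lemmas}

The first is a sequential form of the second moment method.

\begin{lemma}\label{lem:seq}
Let $X_1,\dots,X_J$ be discrete variables and $E_1,\dots,E_J$ events, both adapted to a filtration $(\mathcal F_j)_{j\ge0}$. Let $g_j$ be positive, $\mathcal F_0$-measurable mass functions and $f_j(x)=\P(X_j=x,E_j\mid\mathcal F_{j-1})$. Suppose that $\sum_xf_j(x)^2/g_j(x)\le b_j$, where $b_j\ge1$ is $\mathcal F_{j-1}$-measurable. Then for every $B>0$ and every $\mathcal F_0$-measurable set $A$,
\[
\P\Bigl((X_j)\in A,\ \bigcap_jE_j,\ \prod_jb_j\le B\Bigr)^2\le B\,\E\bigl[(g_1\otimes\dots\otimes g_J)(A)\bigr].
\]
\end{lemma}

\begin{proof}
Let $E=\bigcap_jE_j$ and $\Lambda=\prod_jf_j(X_j)/g_j(X_j)$, which is almost surely positive on $E$. Successive conditioning gives $\E[1_E\Lambda/\prod_jb_j]\le1$, and $\E[1_E1_{\{X=x\}}/\Lambda\mid\mathcal F_0]\le\prod_jg_j(x_j)$ for every $x$. Sum the latter over $x\in A$ and use the Cauchy--Schwarz inequality.
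\end{proof}

The second says that shuffling contracts the $\chi^2$-divergence. Much finer results on shuffled independent samples are in \cite{HN}. Write $f\diamond\nu^J$ for the law of the vector obtained by inserting one draw from $f$ at a uniform position among $J$ independent draws from $\nu$.

\begin{lemma}\label{lem:hide}
If $0<g\le G\nu$, then $\chi^2(f\diamond\nu^J,g\diamond\nu^J)\le6G\chi^2(f,g)/J$.
\end{lemma}

\begin{proof}
Let $x_0,\dots,x_J$ be i.i.d.\ from $\nu$, and put $f_i=f(x_i)/\nu(x_i)$ and $g_i=g(x_i)/\nu(x_i)$. The left side is the expectation of
\[
\frac{\bigl(\sum_i(f_i-g_i)\bigr)^2}{(J+1)\sum_ig_i}.
\]
The event $\sum_ig_i\ge J/2$ contributes at most $2\E(f_0-g_0)^2/J\le2G\chi^2(f,g)/J$. On its complement, bound the fraction by the average of the $(f_i-g_i)^2/g_i$. By symmetry and independence this contributes at most $\chi^2(f,g)\,\P(g_1+\dots+g_J<J/2)$. The last probability is at most $4G/J$ by Chebyshev's inequality.
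\end{proof}

\subsection{Reading the network backwards}

We use the P\'olya urn structure of affine PA, familiar from \cite{BBCS}. Write $d_t$ for the degree of $v_t$ in $\PA_n$, and put
\[
I_t=d_t-m_t,\qquad W_t=2M_t+(t+1)\delta\ge2t,\qquad L_t=\sum_{s=t+1}^n(m_s-I_s).
\]
Thus $v_0,\dots,v_t$ have total preference $W_t$ at time $t$, and they receive $L_t$ edges afterwards. Let $\mathcal G_t$ be generated by $U=(U_s)$, $M_n$ and $(m_s,I_s)_{s>t}$. It determines $M_t$ and $L_t$.

If $v_0,\dots,v_t$ are merged into one vertex, the later evolution depends on $\PA_t$ only through $M_t$. Hence, given $\mathcal G_t$, the network $\PA_t$ has its law conditional on $M_t$, and the $L_t$ later edges are allocated to its vertices by a P\'olya urn. In particular, with $f_t(k)=\P(M_t=k)$, for $t\ge2$,
\begin{equation}\label{eq:kernel}
\P(m_t=l,I_t=i\mid\mathcal G_t)=r_l\,u_l\,\BB_l(i),
\end{equation}
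where
\[
u_l=\frac{f_{t-1}(M_t-l)}{f_t(M_t)},\qquad
\BB_l(i)=\binom{L_t}i\frac{(l+\delta)^{(i)}(W_t-l-\delta)^{(L_t-i)}}{W_t^{(L_t)}} .
\]
To compare \eqref{eq:kernel} with $K_{U_t}$, put $y_t=W_t/(W_t+L_t)$, $z_t=U_t^{1/\theta}$ and
\[
\epsilon_t=\frac{(1-z_t/y_t)^2}{1-z_t},\qquad H_t=\frac1{\sqrt t\,f_t(M_t)},\qquad\chi_t=\epsilon_t+\frac{1+H_t^2}t .
\]
Fix $\zeta\in(1/\alpha,1/2)$ and let $E_t=\{m_t\le t^\zeta,\ \epsilon_t\le t^{-\zeta},\ U_t\ge t/(2n)\}$.

Since $r_1,r_2>0$, the characteristic function of $r$ has modulus at most $e^{-cx^2}$ on $[-\pi,\pi]$, for some $c>0$. Fourier inversion gives
\begin{equation}\label{eq:fourier}
f_t(k)\le Ct^{-1/2},\qquad|f_t(k)-f_t(k')|\le C|k-k'|/t .
\end{equation}

\begin{lemma}\label{lem:step}
For $t$ larger than a constant, there is a mass function $\tilde K_t$, determined by $(U_t,M_t,L_t)$, such that
\[
\P\bigl((m_t,I_t)=\cdot\,,E_t\mid\mathcal G_t\bigr)\le\tilde K_t,\qquad\chi^2(\tilde K_t,K_{U_t})\le C\chi_t .
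\]
\end{lemma}

\begin{proof}
Drop the index $t$. If $\epsilon>t^{-\zeta}$, take $\tilde K=K_U$. Otherwise let $l\le t^\zeta$ and $a=l+\delta$, so that $a+1\le W/2$ for large $t$. Put $\lambda=(1-(a+1)y/W)^{-1}$. Then $\BB_l(0)=\prod_{j<L}(1-a/(W+j))\le y^a$, and for $i<L$,
\[
\frac{\BB_l(i+1)}{\BB_l(i)}=\frac{a+i}{i+1}\cdot\frac{L-i}{W+L-a-1-i}\le\frac{a+i}{i+1}(1-y)\lambda .
\]
Hence $\BB_l(i)\le\lambda^i\NB_{a,y}(i)$. Summing the binomial series, we get
\[
\sum_i\frac{\BB_l(i)^2}{\NB_{a,z}(i)}\le\Bigl[1-\epsilon-(\lambda^2-1)\frac{z(1-y)^2}{y^2(1-z)}\Bigr]^{-a},
\]
provided the bracket is positive. Here we used $1-\epsilon=zy^{-2}(1-(1-y)^2/(1-z))$. As $\epsilon<1$, we have $(1-y)^2\le1-z$ and $z\le2y$, so the last term in the bracket is at most $Cl/t$. Since $l\epsilon\le1$ and $l^2\le t$, the right side is at most $1+C(l\epsilon+l^2/t)$, and in particular bounded.

Next, $f_t(M)=\sum_kr_kf_{t-1}(M-k)$, so $\sum_lr_lu_l=1$, and \eqref{eq:fourier} gives $|u_l-1|\le ClH/\sqrt t$. Thus $\sum_lr_l(u_l-1)^2\le CH^2/t$. Let $P'$ be the restriction of \eqref{eq:kernel} to $l\le t^\zeta$. Using $u_l^2\le2+2(u_l-1)^2$, we obtain
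\[
\sum\frac{P'^2}{K_U}\le1+C\sum_lr_l(u_l-1)^2+C\sum_lr_l\Bigl(l\epsilon+\frac{l^2}t\Bigr)\le1+C\chi .
\]
The missing mass is $\tau=\sum_{l>t^\zeta}r_lu_l\le\sum_{l>t^\zeta}r_l(2+(u_l-1)^2)\le C\chi$, because $\alpha\zeta>1$. Take $\tilde K=P'+\tau K_U$. Then $\chi^2(\tilde K,K_U)\le\sum P'^2/K_U-1+2\tau$.
\end{proof}

\begin{lemma}\label{lem:reg}
\begin{enumerate}
\item[(i)] For any sequence $1\le t=t_n\le n$, we have $W_t+L_t=W_t(n/t)^{1/\theta}(1+O_P(t^{-1/2}))$.
\item[(ii)] For every $\gamma>0$, we have $\sum_{t=2}^n(t/n)^\gamma\chi_t=O_P(1)$.
\item[(iii)] $\liminf_n\P\bigl(\bigcap_{t_0<t\le n}E_t\bigr)\to1$ as $t_0\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
\Pi_t=\prod_{s=t+1}^n\Bigl(1+\frac{m_s}{W_{s-1}}\Bigr),\qquad\xi_t=\frac{W_t+L_t}{W_t\Pi_t},\qquad\Delta_t=\log\Pi_t-\frac1\theta\log\frac nt,
\]
and $V_t=|\xi_t-1|+|\Delta_t|+|nU_t/t-1|$. We claim that
\begin{equation}\label{eq:V}
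\E\max_{T\le t\le n}V_t^2\le\frac CT,\qquad\E\frac{V_t^2}{1-U_t}\le\frac Ct .
\end{equation}

\emph{The term $\xi_t$.} Condition on $(m_s)$. At each edge after time $t$, the total preference $X$ of $v_0,\dots,v_t$ increases by one with probability $X/S$, where $S$ is the current denominator. Let $\Pi$ be the running product of the factors $1+1/S$, whose final value is $\Pi_t$. Then $X/(W_t\Pi)$ is a martingale, and the variance of each increment is at most $1/W_t$ times the decrement of $1/\Pi$. Since $\E\log\Pi_t\le C(n-t)/t$, it follows that
\[
\E(\xi_t-1)^2\le\frac{\min(1,\E\log\Pi_t)}{2t}\le C\Bigl(\frac1t-\frac1n\Bigr).
\]
Given $(m_s)$ and $\mathcal G_t$, the mean of $I_t$ is $L_t(m_t+\delta)/W_t$. As $W_{t-1}+L_{t-1}=W_t+L_t-d_t-\delta$, this shows that $\xi_t$ is a reverse martingale in $t$, and Doob's inequality applies.

\emph{The term $\Delta_t$.} It is the sum over $s>t$ of $\log(1+m_s/W_{s-1})-\theta^{-1}\log(s/(s-1))$. Each summand is a martingale difference with variance $O(s^{-2})$, plus
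\[
\frac{2(\mu s-M_{s-1})}{\theta sW_{s-1}}+O(s^{-2}),
\]
which has $L_2$-norm $O(s^{-3/2})$. The inequalities of Doob and Minkowski give $\E\max_{t\ge T}\Delta_t^2\le C(1/T-1/n)$.

\emph{The term $U_t$.} Its law is Beta$(t+1,n+1-t)$, and $(n+2)U_t/(t+1)$ is a reverse martingale with mean one and variance at most $1/t$. This completes the first bound in \eqref{eq:V}. For $t<n$ the Beta integrals give $\E(1-U_t)^{-1}=(n+1)/(n-t)$ and $\E[(nU_t/t-1)^2/(1-U_t)]\le C/t$. The second bound follows, as $U$ is independent of the network. For $t=n$ it holds because $V_n=1-U_n$.

Statement (i) is now immediate. Since $z_t/y_t=(nU_t/t)^{1/\theta}\xi_te^{\Delta_t}$ and $1-z_t\ge(1-U_t)/\theta$, on the event $\max_tV_t\le A$ we have
\[
\epsilon_t\le C_AV_t^2/(1-U_t).
\]
This event has probability at least $1-C/A^2$. So \eqref{eq:V} proves (ii) for the part $\epsilon_t$ of $\chi_t$.

For $H_t$, let $x\ge1$ and split according to whether $|M_T-\mu T|\le x^{1/3}\sqrt T$. Counting the values in this range and using Chebyshev's inequality outside it gives $\P(H_T>x)\le Cx^{-2/3}$. By \eqref{eq:kernel}, $1/f_t(M_t)$ is a nonnegative supermartingale as $t$ decreases. The maximal inequality yields
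\[
\P\Bigl(\max_{T/2\le t\le T}H_t>\sqrt2\,x^2\Bigr)\le Cx^{-2/3}.
\]
Sum this over $T=\lceil n2^{-j}\rceil$ with $x=A2^{j\gamma/8}$. We get $\max_t(t/n)^{\gamma/2}H_t^2=O_P(1)$, and (ii) follows.

For (iii), note that $\sum_t\P(m_t>t^\zeta)<\infty$, and that \eqref{eq:V} takes care of the condition on $U_t$. For $t\le n/2$ we have $1-U_t\ge1/3$ with probability tending to one. The probabilities $\P(\max_{t\ge T}V_t^2>cT^{-\zeta})=O(T^{\zeta-1})$ are summable over dyadic $T$, which settles this range. For $n/2<t\le n-\sqrt n$ we have $\max V_t^2=O_P(1/n)$ and $\max(1-U_t)^{-1}=O_P(\sqrt n)$. Over the remaining $t$, the sum of $V_t^2/(1-U_t)$ has mean $O(n^{-1/2})$. Thus $\max_{t>n/2}\epsilon_t=O_P(n^{-1/2})=o_P(n^{-\zeta})$.
\end{proof}

\subsection{Hiding the old vertices}

\begin{theorem}\label{thm:contig}
Under \eqref{B}, the law of $N(n)$ is contiguous to $Q_n$. That is, $Q_n(A_n)\to0$ implies $\P(N(n)\in A_n)\to0$.
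\end{theorem}

\begin{proof}
Fix $\beta\in(\alpha/\theta,1)$, and put $\gamma=\beta-\alpha/\theta$ and $J_t=\lceil(n/(t+1))^\beta\rceil$. Let $h=\lfloor\eta n\rfloor$ and
\[
\nu=\frac1{1-U_h}\int_{U_h}^1\bar K_u\,du .
\]
Choose $\eta\in(0,1/3)$ so small that $\sum_{t\le h}J_t\le n-h$ for large $n$, and that $\nu\ge p/2$ whenever $U_h\le2\eta$. The latter is possible by Lemma~\ref{lem:tail}. Call $v_t$ young if $t>h$ and old otherwise. Let $\P^*$ be the law obtained by keeping $U$, the state $\sigma=(M_h,L_h)$ and the old vertices, and replacing the young degrees by fresh independent draws from $\bar K_{U_t}$.

\emph{Step 1: the law of the degrees under $\P$ is contiguous to that under $\P^*$.}
Define a law $Q^+$ by giving $(U,M_n)$ its true distribution and drawing the pairs $(m_t,I_t)$, $t>h$, independently from $K_{U_t}$. Apply Lemma~\ref{lem:seq} along $t=n,\dots,h+1$, with the bounds $1+C\chi_t$ of Lemma~\ref{lem:step}. By Lemma~\ref{lem:reg} their product is $O_P(1)$ and $\P(\bigcap_{t>h}E_t)\to1$. So the true law of these variables is contiguous to $Q^+$.

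Put $\mathcal Y=(U,(d_t)_{t>h})$, and note that
\[
\sigma=\Bigl(M_n-\sum_{t>h}m_t,\ \sum_{t>h}(2m_t-d_t)\Bigr).
\]
Let $G_n$ be the event that at least $cn$ young vertices have $d_t=2$ and $U_t\in[1/3,2/3]$. For small $c>0$ we have $Q^+(G_n)\to1$. Under $Q^+$, given $\mathcal Y$, the young $m_t$ are independent, and for these vertices both values $1$ and $2$ have probabilities bounded away from zero. The Fourier bound \eqref{eq:fourier} applies equally to their sum. As $M_n$ is independent of them, we get on $G_n$, for all $x$,
\[
Q^+(\sigma=x\mid\mathcal Y)\le C/n .
\]
Let $A_n$ be events defined by $(\mathcal Y,\sigma)$ with $\P^*(A_n)\to0$. Put $\varepsilon_n=\P^*(A_n)^{1/2}+1/n$ and $\Sigma_n=\{x:\P(\sigma=x)\ge\varepsilon_n/n\}$. By Lemma~\ref{lem:reg}(i), $\sigma$ is within $O_P(\sqrt n)$ of a deterministic point of the plane, so $\P(\sigma\in\Sigma_n)\to1$. Under $\P^*$, the variable $\mathcal Y$ has its $Q^+$-law and is independent of $\sigma$. Therefore
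\[
Q^+(A_n\cap G_n\cap\{\sigma\in\Sigma_n\})\le C\,\P^*(A_n)/\varepsilon_n\to0,
\]
and hence $\P(A_n)\to0$. Given $(\mathcal Y,\sigma)$, the old degrees have the same law under $\P$ and $\P^*$. This completes Step 1.

\emph{Step 2: the law of the counts under $\P^*$ is contiguous to $Q_n$.}
We may restrict to the event $U_h\le2\eta$, whose probability tends to one. Given $U_0,\dots,U_h$, the young degrees in random order are i.i.d.\ from $\nu$ and independent of the old vertices and of $\sigma$. Set aside $J_t$ of them for each $t\le h$, and insert $d_t$ among these at a uniform position. Call the resulting vector $X_t$.

Fix a large $t_0$ with $(t_0+1)\gamma>1/\theta$. We use Lemma~\ref{lem:seq} with $\mathcal F_0$ generated by $U_0,\dots,U_h$, $\sigma$ and the unused young degrees. For $t=h,\dots,t_0+1$ reveal $(m_t,I_t,X_t)$, and compare $X_t$ with $\bar K_{U_t}\diamond\nu^{J_t}$ on the event $E_t$. Formula \eqref{eq:kernel} remains valid for this filtration. If $U_t\ge t/(2n)$, then $\bar K_{U_t}\le C(n/t)^{\alpha/\theta}\nu$ by Lemma~\ref{lem:tail}. Passing from $(l,i)$ to $l+i$ does not increase $\chi^2$, so Lemmas~\ref{lem:hide} and~\ref{lem:step} give the bounds
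\[
b_t=1+C(t/n)^\gamma\chi_t .
\]
Their product is $O_P(1)$ by Lemma~\ref{lem:reg}(ii).

In one last step reveal $(X_0,\dots,X_{t_0})$, and compare it with the law under which all entries are i.i.d.\ from $\nu$. Use the event $\{M_{t_0}\le A,\ L_{t_0}\le An^{1/\theta}\}$, whose probability is close to one for large $A$ by Lemma~\ref{lem:reg}(i). On it, with $L=L_{t_0}$ and given $\PA_{t_0}$, the urn has bounded initial weights $w_t\ge1$ with sum $W$. It gives each outcome $(i_t)$ the probability
\[
\frac{L!}{W^{(L)}}\prod_{t=0}^{t_0}\frac{w_t^{(i_t)}}{i_t!}\le C(L+1)^{-t_0},
\]
because $w^{(i)}/i!\asymp(i+1)^{w-1}$. For $S\subset\{0,\dots,t_0\}$, let $\varphi_S$ be the conditional density of $(d_t)_{t\in S}$ with respect to $\nu^{S}$. All these degrees are $O(L+1)$, and $\nu_k\ge ck^{-1-\alpha}$. Summing out the other coordinates gives $\varphi_S\le C(L+1)^{\alpha|S|}$ for proper subsets $S$, and the same bound with one more factor $L+1$ for the full set.

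The density of $(X_0,\dots,X_{t_0})$ is an average over the positions of the inserted values. Expand its square according to the set $S$ on which two choices of positions agree. Its second moment is then at most
\[
1+\sum_{S\ne\emptyset}\|\varphi_S\|_\infty\prod_{t\in S}J_t^{-1}\le1+Cn^{-\gamma}+Cn^{1/\theta-(t_0+1)\gamma},
\]
which is bounded.

In the comparison law, replace $\nu^{J_t+1}$ by $\bar K_{U_t}\diamond\nu^{J_t}$ for $t\le t_0$. By Lemma~\ref{lem:hide} with $g=\nu$, their $\chi^2$-divergence is at most $CU_0^{-\alpha/\theta}n^{-\beta}=o_P(1)$, so the replacement costs $o(1)$ in total variation. After it, the counts have exactly the law $Q_n$. Lemma~\ref{lem:seq} now shows that for each $\varepsilon>0$ we can choose $t_0$, $A$ and $B$ such that, for all sets $A_n$,
\[
\P^*(N(n)\in A_n)\le\varepsilon+\sqrt{B\,Q_n(A_n)}+o(1).\qedhere
\]
\end{proof}

\begin{corollary}
Let $(\delta,r)$ satisfy \eqref{B}. For $\delta'$ in an open interval around $\delta$ there are laws $r^{\delta'}$ with finite variance, with $r^\delta=r$, such that every sequence of estimators based on $N(n)$ is consistent at no more than countably many of the points $(\delta',r^{\delta'})$. Consequently, if the interval for $\delta$ contains a positive number, no such estimator is consistent on all of $\Theta$.
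\end{corollary}

\begin{proof}
Put $\theta'=2+\delta'/\mu$ and
\[
r^{\delta'}_k=p_k+\frac{\theta(r_k-p_k)+(\delta'-\delta)(p_k-p_{k-1})}{\theta'} .
\]
This sequence has sum one and mean $\mu$. By Lemma~\ref{lem:tail}, $|r_k^{\delta'}-r_k|\le C|\delta'-\delta|k^{-1-\alpha}$, so $(\delta',r^{\delta'})$ satisfies \eqref{B} for $\delta'$ near $\delta$. The recursion \eqref{eq:p} for this pair is solved by the same $p$. By Theorem~\ref{thm:contig}, all these laws of $N(n)$ are contiguous to the same $Q_n$.

Suppose that $\tilde\delta_n$ is consistent at $(\delta',r^{\delta'})$. Then for some $\varepsilon_n\to0$ the events $\{|\tilde\delta_n-\delta'|\le\varepsilon_n\}$ have probability tending to one. By contiguity their $Q_n$-probabilities have a positive lower limit $c(\delta')$. For finitely many distinct $\delta'$ these events are eventually disjoint, so the corresponding $c(\delta')$ sum to at most one. Hence there are only countably many such $\delta'$.
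\end{proof}

At every point of these curves, Theorem~\ref{thm:main} estimates $\delta'$ from the graph at rate $\sqrt n$.

\end{document}
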